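# A Sharp Precision Threshold for Quantized Learning of Average Belief Over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quantized learning algorithm of Zhang, Liu, Liu, Liu and Başar, $n$ agents exchange integer messages and round the running averages of their samples to multiples of $\Delta$. The existing guarantees exclude beliefs on a rounding boundary, where a rounded average can switch forever. This paper asks which $\Delta\in(0,1]$ give a network-independent error bound that holds uniformly over the data distribution. For bounded i.i.d. samples and symmetric weights with dominant diagonal, the answer is exactly $\Delta\le 1/2$: the division needs one more binary digit than the messages. With that digit, the error eventually stays within $5/2$ on every connected network, static or with random link failures, and the settling time has an exponential tail that is uniform over the beliefs. For every $\Delta\in(1/2,1]$, there are networks with independent link failures on which a single noisy agent almost surely causes errors of order $n$ infinitely often, and this order is the worst possible. For the same $\Delta$, there are static networks on which correlated data cause errors of order $\log n$ infinitely often.

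## 1 Introduction

Distributed averaging with quantized messages has been studied from many directions [2]–[7]. Zhang et al. [1] combined it with sequential sampling. Each agent estimates its *belief*, the mean of its own samples, by a running average. It feeds the increments of this estimate into a consensus iteration, with the aim of learning the average of all beliefs. Two precisions are involved: messages are truncated to integers, and running averages are rounded to multiples of $\Delta$.

The analysis in [1] assumes that no belief is a midpoint between consecutive multiples of $\Delta$. The rounded averages then become constant, and the theorems of El Chamie et al. [3], [4] give an eventual error below $1+\Delta/2$. A belief at a midpoint can make its rounded average switch infinitely often, and a belief near one can make it switch for an arbitrarily long time. In [1, Remark 2] it is conjectured that these switches do not accumulate, on either static or dynamic graphs.

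A designer does not know the beliefs, but does choose $\Delta$. This suggests a question that does not appear to have been considered. *How precise must the division be, relative to the messages, for the error to remain small whatever the beliefs are?*

Earlier analyses do not answer it. The network-independent results of [3], [4], and their continuous-time counterpart [5], concern systems without an input. Persistent errors can be treated as arbitrary bounded disturbances [2], [8], but the resulting bounds depend on the spectrum of the weight matrix. Frasca et al. [2] showed that the worst case of this relaxed model grows logarithmically with $n$ on hypercubes. The relaxation therefore cannot yield a constant bound. Nor does it give lower bounds for the actual algorithm, whose quantization errors cannot be chosen freely.

We establish three results.

1. If $\Delta$ is at most the smallest self-weight, the eventual error is at most $2+\Delta$. This proves the conjecture of [1] in that range, which always contains $\Delta\le1/2$.
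2. For every $\Delta\in(1/2,1]$, the conjectured non-accumulation fails on some dynamic graphs. The worst-case error jumps from a constant to $\Theta(n)$, and one noisy agent suffices.
3. The threshold $1/2$ is also sharp for static graphs.

Section 2 formulates the problem, and Section 3 states the results. The proofs are in Section 4, and Section 5 concludes.

## 2 Problem Formulation

Let $(\mathcal N,\mathcal E)$ be a connected undirected graph on $\mathcal N=\{1,\dots,n\}$, with $n\ge2$.

**Assumption 1.** The matrix $W=[w_{ij}]$ is symmetric and stochastic. For $i\neq j$, we have $w_{ij}>0$ exactly when $(i,j)\in\mathcal E$. Moreover, $\omega:=\min_i w_{ii}>1/2$. □

We write $d=1-\omega<1/2$. In [1] the weights are also required to be rational. Our upper bounds do not need this, and our counterexamples satisfy it.

**Assumption 2.** The links present at time $t$ form a random set $\mathcal E(t)\subseteq\mathcal E$. Given $\mathcal E(1),\dots,\mathcal E(t-1)$, each link of $\mathcal E$ is present with probability at least $p>0$. □

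Static graphs are the case $p=1$. Let $w_{ij}(t)=w_{ij}$ if $(i,j)\in\mathcal E(t)$, and $w_{ij}(t)=0$ otherwise. Define $(L(t)\xi)_i=\sum_{j\ne i}w_{ij}(t)(\xi_i-\xi_j)$.

**Assumption 3.** The sample vectors $x(1),x(2),\ldots\in[-K,K]^n$ are i.i.d. and independent of the links. □

Different agents' samples may be dependent. The belief of agent $i$ is $\bar x_i=\mathbb E\,x_i(1)$, and the average belief is $\bar x=\frac1n\sum_i\bar x_i$.

Fix $\Delta\in(0,1]$. The running average and its rounded value, with ties rounded up, are
$$z_i(t)=\frac1t\sum_{\tau=1}^t x_i(\tau),\qquad \tilde z_i(t)=\Delta\Big\lfloor \frac{z_i(t)}\Delta+\frac12\Big\rfloor .$$
The rounding boundaries form the set $\mathcal B=\Delta(\mathbb Z+\frac12)$. Agent $i$ holds a value $y_i(t)$ and *sends* $q_i(t)=\lfloor y_i(t)\rfloor$. The algorithm of [1] is
$$y(t+1)=y(t)-L(t)q(t)+\tilde z(t+1)-\tilde z(t),\qquad y(1)=\tilde z(1).\tag{1}$$
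We measure its error by $e(t)=\max_i|y_i(t)-\bar x|$.

Call $\Delta$ *safe* if there is a constant $A$ such that, for every network and link process satisfying Assumptions 1 and 2 and for every $K$,
$$\lim_{T\to\infty}\ \sup\ \mathbb P\Big(\sup_{t\ge T}e(t)>A\Big)=0 .$$
The outer supremum is over all sample distributions on $[-K,K]^n$. Thus the accuracy may not depend on the network, and the waiting time may not depend on the unknown distribution. Our goal is to determine the safe values of $\Delta$.

## 3 The Precision Threshold

### 3.1 Convergence Results

**Theorem 1.** *Let all agents follow (1) under Assumptions 1–3. Set $A=2+\Delta$ if $\Delta\le\omega$, and $A=n$ if $\omega<\Delta\le1$. There are constants $C,c>0$, depending only on $W,p,K,\Delta$, such that*
$$\mathbb P\Big(\sup_{t\ge T}e(t)>A\Big)\le C\exp(-cT)\qquad\text{for all }T\ge1 .$$
*In particular, $\limsup_{t\to\infty}e(t)\le A$ almost surely.* □

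Nothing is assumed about the position of the beliefs relative to $\mathcal B$.

The condition $\Delta\le\omega$ arises as follows. Eventually each rounded average has only two possible values, and which of them holds may decide the agent's message. Suppose that no agent can send more than $M$. An agent can then gain only while it sends less than $M$. To become able to send $M+1$, it must cross a gap of width $1-\Delta$ in a single step. A step from message $M-1$ has length at most $1-\omega$.

### 3.2 Dynamic Graphs

As soon as that gap can be crossed, the error can be of order $n$.

**Theorem 2.** *Let $1/2\le\omega_0<\Delta\le1$. There is an integer $r=r(\omega_0,\Delta)$, equal to $9$ when $\omega_0=1/2$, with the following property. For every $n\ge8r$, there is a rational $W$ on the complete graph, satisfying Assumption 1 with $\omega>\omega_0$, for which the conclusion below holds.*

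*Let the links be present with probability $p\in(0,1)$, independently across links and times. Let $x_1(t)$ be uniform on $\{-\Delta,-\Delta/2,0\}$, and let $x_i(t)=0$ for $i\ge2$. Then, almost surely,*
$$\limsup_{t\to\infty}e(t)\ge \frac n{4r}-2 .$$
□

For every $\Delta\in(1/2,1]$ and $n\ge72$, the worst-case value of $\limsup e(t)$ therefore lies between $n/36-2$ and $n$. Taking $\omega_0$ close to $\Delta$ shows that the condition $\Delta\le\omega$ in Theorem 1 is also sharp. The theorem makes no claim about how frequent the large errors are.

### 3.3 Static Graphs

**Theorem 3.** *Let $1/2<\Delta\le1$, let $n\ge4$ be a power of two, and put*
$$A_n=\frac{2\Delta-1}{12}\log_2n-1 .$$
*There are a static network with rational weights satisfying Assumption 1, and a constant $K$, such that both statements below hold under Assumption 3.*

1. *For some sample distribution, $\limsup_{t\to\infty}e(t)\ge A_n$ almost surely.*
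2. *For every $T$, some sample distribution with independent coordinates satisfies $\mathbb P(\sup_{t\ge T}e(t)\ge A_n)\ge12^{-n}$.* □

**Corollary 1.** *A precision $\Delta\in(0,1]$ is safe if and only if $\Delta\le1/2$. This remains true if safety is required only for static graphs, independent agents, and beliefs outside $\mathcal B$.* □

In particular, computing the running averages to the same precision as the messages ($\Delta=1$) is unsafe, while one additional binary digit is enough.

## 4 Analysis

### 4.1 Preliminaries

Put $v(t)=y(t)-\tilde z(t)$. Then
$$v(t+1)=v(t)-L(t)q(t),\qquad v(1)=0,\qquad \sum_iv_i(t)=0.\tag{2}$$
For $\xi\in\mathbb R^n$, let $\operatorname{av}(\xi)$ be the mean of its entries, and let $\operatorname{sp}(\xi)=\max_i\xi_i-\min_i\xi_i$. We write $a_+=\max(a,0)$.

The first lemma uses the standard inequalities describing a permutohedron. For $\rho>0$, let
$$\mathcal P_\rho=\Big\{\xi:\ \sum_{i\in S}\big(\xi_i-\operatorname{av}(\xi)\big)\le\rho|S|(n-|S|)\ \text{ for all }S\subseteq\mathcal N\Big\}.$$
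The sum on the left equals $\frac1n\sum_{i\in S,j\notin S}(\xi_i-\xi_j)$. Hence $\mathcal P_\rho$ contains every $\xi$ with $\operatorname{sp}(\xi)\le2\rho$. Taking $|S|=1$ and $|S|=n-1$ shows that its members satisfy $|\xi_i-\operatorname{av}(\xi)|\le\rho(n-1)$.

**Lemma 1.** *If $\xi\in\mathcal P_\rho$ and $\operatorname{sp}(q-\xi)\le2\rho$, then $\xi-L(t)q\in\mathcal P_\rho$.* □

*Proof:* We may assume $\operatorname{av}(\xi)=0$. Let $f(s)=\rho s(n-s)$. Fix $S$ of size $s$, and put
$$\sigma=f(s)-\sum_{i\in S}\xi_i\ge0,\qquad c=\rho(n-2s).$$
For $I\subseteq S$ and $J\subseteq\mathcal N\setminus S$, the constraints for $S\setminus I$ and $S\cup J$ give
$$-\sum_{i\in I}\xi_i\le\sigma+f(s-|I|)-f(s)\le\sigma-|I|(c+\rho),$$
$$\sum_{j\in J}\xi_j\le\sigma+f(s+|J|)-f(s)\le\sigma+|J|(c-\rho).$$
Thus $\alpha_i=(c+\rho-\xi_i)_+$ and $\beta_j=(\xi_j-c+\rho)_+$ satisfy $\sum_{i\in S}\alpha_i\le\sigma$ and $\sum_{j\notin S}\beta_j\le\sigma$. Also, $q_j-q_i\le\xi_j-\xi_i+2\rho\le\alpha_i+\beta_j$. The update preserves the mean, and it increases the sum over $S$ by
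$$\sum_{i\in S,\,j\notin S}w_{ij}(t)(q_j-q_i)\le2d\sigma\le\sigma .\qquad\blacksquare$$

Since $\operatorname{sp}(q-v)\le2K+2$, Lemma 1 applies to (2) with $\rho=K+1$. On every trajectory, therefore,
$$\|v(t)\|_\infty,\ \|y(t)\|_\infty\le Y:=n(K+1).\tag{3}$$

The next lemma extends the monotonicity of the extreme messages, observed in [3], to perturbed values.

**Lemma 2.** *Let $M\in\mathbb Z$, $\theta\ge0$ and $d+\theta\le a\le1$. Put $\xi'=\xi-L(t)\lfloor y\rfloor$.*

1. *If $\xi_i-\theta\le y_i\le\xi_i<M+a$ for all $i$, then $\xi_i'<M+a$ for all $i$.*
2. *If $M-a\le\xi_i\le y_i\le\xi_i+\theta$ for all $i$, then $\xi'_i\ge M-a$ for all $i$.* □

*Proof:* In the first case, all messages are at most $M$. If $q_i=M$, then $\xi'_i\le\xi_i$. If $q_i=M-k$ with $k\ge1$, then
$$\xi_i'<M-k+1+\theta+kd\le M+\theta+d .$$
In the second case, all messages are at least $M-1$. If $q_i=M-1$, then $\xi_i'\ge\xi_i$. If $q_i=M-1+k$ with $k\ge1$, then $\xi_i'\ge M-1+k-\theta-kd\ge M-\theta-d$. ∎

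Call $y$ *settled* if it lies in $[m,m+1)^n$ or in $[m-d,m+d)^n$ for some integer $m$. This is essentially the dichotomy established in [3], [4]. We need a version that is uniform in the initial state and the link process, so we include a proof.

**Lemma 3.** *There is $\ell=\ell(W,p,Y)$ with the following property. Suppose that $y(t+1)=y(t)-L(t)\lfloor y(t)\rfloor$ for $t\ge s$, where $y(s)$ is determined by the links before time $s$ and $\|y(s)\|_\infty\le Y$. Given those links, $y(s+\ell)$ is settled with probability at least $1/2$.* □

*Proof:* By Lemma 2 with $\theta=0$, the maximum $M(t)=\max_iq_i(t)$ is nonincreasing, the minimum $m(t)=\min_iq_i(t)$ is nondecreasing, and settled states remain settled. By Markov's inequality, it suffices to bound the expected settling time.

*Step 1: a potential.* While $M(t)=M$, define
$$\chi_i=\mathbf 1\{q_i=M\},\qquad\psi_i=(y_i-M+\tfrac12)_+,\qquad g=-L(t)\chi .$$
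We claim that
$$\psi_i(t+1)=\psi_i(t)+g_i(t)-\phi_i(t),\qquad\text{with }\phi_i(t)\ge0.\tag{4}$$
If $\chi_i=1$, then $y_i(t+1)\le y_i(t)+g_i$ and $\psi_i+g_i\ge\frac12-d>0$, which gives (4). If $\chi_i=0$, then $g_i\ge0$ and
$$y_i(t+1)\le\max\{y_i(t),\,M-1+d\}+g_i .\tag{5}$$
Indeed, an agent sending $M-k$ gains at most $(k-1)d+g_i$, and for $k\ge2$ we have $y_i+(k-1)d<M-1+d$. Since $M-1+d<M-\frac12$, inequality (5) also gives (4).

The $g_i$ sum to zero and $0\le\psi_i\le3/2$. Hence, while $M(t)=M$, the sum of all current $\psi_i$ and all accumulated losses $\phi_i$ is at most $3n/2$.

*Step 2: the largest message spreads.* Start at any stopping time, condition on the past, and choose an agent $k$. Let $M$ be the current maximum. Wait until $q_k=M$ or the maximum decreases. We claim that the expected wait is bounded in terms of $W$ and $p$.

Truncate the wait at a fixed length. Let $N_i$ be the expected number of steps of the wait at which $\chi_i=1$, so that $N_k=0$. For an edge $(i,j)$ we have $g_j\ge w_{ij}(t)\chi_i-d\chi_j$. Summing (4) for agent $j$ and using Assumption 2 gives
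$$p\,w_{ij}N_i-dN_j\le3n/2 .$$
Following paths from $k$ bounds every $N_i$, independently of the truncation. The expected wait is at most $\sum_iN_i$, which proves the claim.

The mirror-image argument uses $\chi_i=\mathbf 1\{q_i=m\}$ and $\psi_i=(m+\frac32-y_i)_+$. It bounds the expected wait until $k$ sends the current minimum $m$ or the minimum increases.

*Step 3: reduction to two messages.* While $M(t)-m(t)\ge2$, apply Step 2 to an agent $k$ with $q_k\le M-2$. Initially $\psi_k=0$. If the wait ends with $q_k=M$, iterating (5) gives, at that time,
$$\sum_tg_k(t)\ge y_k-(M-1+d)=\psi_k+\tfrac12-d .$$
By (4), the wait has produced a loss of at least $\frac12-d$. Each value of $M$ therefore requires at most $1+3n/(1-2d)$ waits, and there are at most $2Y+2$ such values.

*Step 4: settling.* Now all messages lie in $\{M-1,M\}$. If they ever coincide, the state is settled. Otherwise, after $2n$ further waits, every agent has sent both values. An agent sending $M$ cannot gain and loses at most $d$. An agent sending $M-1$ cannot lose and gains at most $d$. An agent that has sent both values thus remains in $[M-d,M+d)$. ∎

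We shall also use Hoeffding's inequality, the recurrence of lazy simple random walk on $\mathbb Z$ and $\mathbb Z^2$, and the conditional Borel–Cantelli lemma [9], [10].

### 4.2 Proof of Theorem 1

Let $b_i$ be a point of $\mathcal B$ nearest to $\bar x_i$, and put $S_i(t)=\sum_{\tau\le t}(x_i(\tau)-b_i)$. Let $G_T$ be the event that $|z_i(t)-\bar x_i|<\Delta/2$ for all $i$ and all $t\ge T$. Hoeffding's inequality gives
$$\mathbb P(G_T^c)\le2n\sum_{t\ge T}\exp\big(-t\Delta^2/(8K^2)\big).$$
On $G_T$ we have $|z_i(t)-b_i|<\Delta$ for $t\ge T$, and so
$$\tilde z_i(t)=\begin{cases}b_i+\Delta/2,&S_i(t)\ge0,\\ b_i-\Delta/2,&S_i(t)<0.\end{cases}\tag{6}$$

We first find a settled state. Take $\ell$ from Lemma 3, and let $H=(n+1)(\ell+1)$. Choose $\lfloor T/H\rfloor$ disjoint blocks of $H$ consecutive times in $[T,2T)$. Call a block *monotone* if the vector $(\mathbf 1\{x_i(t)\ge b_i\})_{i\in\mathcal N}$ is constant on it. Some value of this vector has probability at least $2^{-n}$. The blocks are therefore monotone independently, each with probability at least $2^{-nH}$.

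On a monotone block, every $S_i$ is monotone. On $G_T$, each $\tilde z_i$ then changes at most once in the block, so $\tilde z$ is constant on some $\ell+1$ consecutive times. Condition on the samples, and apply (3) and Lemma 3 to these intervals in turn. This yields
$$\mathbb P\big(G_T,\text{ and }y(s)\text{ is unsettled for all }s\in[T,2T)\big)\le\big(1-2^{-nH-1}\big)^{\lfloor T/H\rfloor}.$$
Both probability bounds decay exponentially, uniformly over the sample distribution. It remains to show that, on $G_T$, a settled state $y(s)$ with $s\ge T$ forces $e(t)\le A$ for all $t\ge s$.

*The case $\Delta\le\omega$.* Put $\xi^\pm_i=v_i+b_i\pm\Delta/2$. By (2) and (6), for $t\ge T$,
$$\xi^\pm(t+1)=\xi^\pm(t)-L(t)q(t),\qquad \xi^-_i\le y_i\le\xi^+_i=\xi_i^-+\Delta .$$
Lemma 2 applies with $\theta=\Delta$ and $a=d+\Delta\le1$. We use its first part for $\xi^+$ and its second part for $\xi^-$.

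- If $y(s)\in[m,m+1)^n$, it gives $m-a\le y_i(t)<m+1+a$ for all $t\ge s$.
- If $y(s)\in[m-d,m+d)^n$, it gives $m-a\le y_i(t)<m+a$ for all $t\ge s$.

In both cases, $|y_i(t)-\operatorname{av}(y(s))|\le1+a\le2$. Moreover, $\operatorname{av}(y(s))=\operatorname{av}(\tilde z(s))$ is within $\Delta$ of $\bar x$. Hence $e(t)\le2+\Delta$.

*The case $\omega<\Delta\le1$.* Put $\xi=v+b$, so that $|y_i-\xi_i|=\Delta/2$. Then $\operatorname{sp}(\xi(s))\le2$, and $\operatorname{sp}(q(t)-\xi(t))\le2$ for $t\ge s$. Lemma 1 keeps $\xi(t)$ in $\mathcal P_1$. Since $\operatorname{av}(\xi)=\operatorname{av}(b)$ is within $\Delta/2$ of $\bar x$, we obtain $e(t)\le n-1+\Delta\le n$. ∎

### 4.3 Proof of Theorem 2

The noisy agent and one partner will act as a pump. The pump travels along a ladder formed by other agents and extends the ladder at both ends.

Choose a rational $w$ with $1-\Delta<w<1-\omega_0$, and let $r=\lceil4/w\rceil$. If $\omega_0=1/2$, take $w\ge4/9$, so that $r=9$. Choose $\epsilon>0$ such that $1/\epsilon$ and $w/\epsilon$ are integers, $w\ge2\epsilon$, and $w+n\epsilon<1-\omega_0$.

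Group the agents into pairs $(1,2),(3,4),\dots$, leaving one unpaired if $n$ is odd. A link within a pair is *heavy* and has weight $w$. Every other link is *light* and has weight $\epsilon$. Then $\omega>\omega_0$.

The process $S(t)=\sum_{\tau\le t}(1+2x_1(\tau)/\Delta)$ is a lazy simple random walk. If $S(t)\ge0$, then $\tilde z_1(t)=0$ and we call the rounding *high*. Otherwise $\tilde z_1(t)=-\Delta$ and we call it *low*.

By (2), $v(t)\in(\epsilon\mathbb Z)^n$. Each agent sends $\lfloor v_i\rfloor$, except that under low rounding agent 1 sends
$$\lfloor v_1-\Delta\rfloor=\lfloor v_1-\delta\rfloor,\qquad\delta:=\epsilon\lceil\Delta/\epsilon\rceil .$$
Note that
$$\tfrac12<\delta\le1,\qquad1+\epsilon\le\delta+w<2.\tag{7}$$

A *move* is a step in which we prescribe the rounding and let exactly one link $(i,j)$ be present. It transfers $w_{ij}(q_i-q_j)$ from $v_i$ to $v_j$. The rounding is high unless stated otherwise.

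**Lemma 4.** *Every $v\in(\epsilon\mathbb Z)^n$ with zero sum can be taken to $0$ by finitely many moves.* □

*Proof:* Suppose $v_i\ge0>v_j$ and the link $(i,j)$ is light. It transfers $\tau=\epsilon(q_i-q_j)>0$. We have $-\epsilon q_j\le-v_j$ and $\epsilon q_i\le v_i$, the latter strictly if $v_i>0$. The change $-2\tau(v_i-v_j-\tau)$ in $\|v\|_2^2$ is therefore nonpositive, and it is negative if $v_i>0$.

If $v\ne0$ and no light link joins a positive entry to a negative one, then $v$ is supported on one pair, say $v_i>0>v_j$. Take a third agent $k$. The link $(k,j)$ makes $v_k$ negative, after which $(i,k)$ strictly decreases the norm. Since $\|v\|_2^2\in\epsilon^2\mathbb Z$, the procedure terminates. ∎

**Lemma 5.** *If $k\ge0$ and $n\ge4+2r(2k+1)$, then finitely many moves take $0$ to a state with $v_3=k$.* □

*Proof:* *Batteries.* A *battery at level* $m\in\mathbb Z$ consists of $r$ pairs, not including $(1,2)$, each in a state $(m,m-a)$ with its own $a\in[0,w]$. Its *debt* $D_m$ is the sum of these numbers $a$. The following operations preserve this form.

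- **(B1)** If $D_m<4$, the battery can give $\epsilon$ to any outside agent that sends $m-1$.
- **(B2)** If $D_m>0$, it can take $\epsilon$ from any outside agent that sends $m$.

For (B2), use a member at $m-a$ with $a>0$, which sends $m-1$.

For (B1), some pair has $a<w$, because $rw\ge4$. If $a=0$, its second member gives $\epsilon$ directly. Otherwise, the heavy link takes the pair to $(m-w,\,m+w-a)$. The second member now gives $\epsilon$ and still sends $m$. The heavy link then takes the pair to $(m,\,m-a-\epsilon)$.

*The pump.* We say that the pump is at level $m$ when $(v_1,v_2)=(m,m)$. Together with a battery at level $m$, it permits two further operations. Both leave the pump at level $m$.

**(P1)** If $D_m\le3$, the battery can give $\epsilon$ to any agent $j$, outside the pump and the battery, that sends $m$.

| Action | Rounding | $q_1$ | Resulting $(v_1-m,\ v_2-m)$ |
|---|---|---|---|
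| Agent 1 takes $\delta-\epsilon$ by (B1) | low | $m-1$ | $(\delta-\epsilon,\ 0)$ |
| Link $(1,2)$ | low | $m-1$ | $(\delta+w-\epsilon,\ -w)$ |
| Link $(1,j)$ | high | $m+1$ | $(\delta+w-2\epsilon,\ -w)$ |
| Link $(1,2)$ | low | $m$ | $(\delta-2\epsilon,\ 0)$ |
| Agent 1 returns $\delta-2\epsilon$ by (B2) | high | $m$ | $(0,\ 0)$ |

**(P2)** If $0<D_m\le4$, the battery can take $\epsilon$ from any outside agent that sends $m-1$. By (B1), the donor may instead be a battery at level $m-1$ with debt below $4$.

| Action | Rounding | $q_1$ | Resulting $(v_1-m,\ v_2-m)$ |
|---|---|---|---|
| Agent 2 gives $\epsilon$ by (B2) | high | $m$ | $(0,\ -\epsilon)$ |
| Link $(1,2)$ | high | $m$ | $(-w,\ w-\epsilon)$ |
| Agent 1 takes $\epsilon$ from the donor | low | $m-2$ | $(-w+\epsilon,\ w-\epsilon)$ |
| Link $(1,2)$ | high | $m-1$ | $(\epsilon,\ -\epsilon)$ |
| (B1) for agent 2, then (B2) for agent 1 | high | $m$ | $(0,\ 0)$ |

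In each table, the message in the third row follows from (7).

*Moving the pump.* Suppose there are batteries at levels $m-1$ and $m$.

If the pump is at level $m-1$ and $D_m=0$, each of its members can take $1$ from battery $m$ by (B1). This *ascent* puts the pump at level $m$, with $D_m=2$.

If the pump is at level $m$, with $D_m=2+\epsilon$ and $D_{m-1}\le2$, it can *descend*. First use (P2) repeatedly to transfer $2-\epsilon$ from battery $m-1$ to battery $m$. Then, by (B2), each member of the pump gives $\epsilon$ to battery $m$ and $1-\epsilon$ to battery $m-1$. The pump is now at level $m-1$, we have $D_m=0$, and $D_{m-1}$ has increased by $\epsilon$.

*Extending the ladder.* Let $\Sigma_l$ denote a state of the following form.

- The pump is at level $0$, and $v_3=v_4=l$.
- There is one battery at each level $-l,\dots,l$, formed from agents other than $1,2,3,4$.
- The debts are $D_m=2$ for $-l<m\le0$, and $D_m=0$ otherwise.
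- All unused agents are at $0$.

The zero vector has the form $\Sigma_0$. We show how to pass from $\Sigma_l$ to $\Sigma_{l+1}$ for $l<k$.

Consider two agents outside the pump and these batteries, with $v_j\in[0,l+1)$ and $v_i\in(-l-1,0]$. The following round trip transfers $\epsilon$ from $i$ to $j$.

1. Ascend to level $\lfloor v_j\rfloor$ and give $\epsilon$ to $j$ by (P1). This creates an extra debt of $\epsilon$.
2. Descend to level $\min\{0,\lfloor v_i\rfloor+1\}$. The extra debt follows the pump.
3. Cancel the extra debt by taking $\epsilon$ from $i$. Use (B2) if $v_i=0$, and (P2) otherwise.
4. Ascend to level $0$. All debts are now restored.

As a variant, the pump may descend to level $-l$ and omit step 3. This gives $\epsilon$ to $j$ and increases $D_{-l}$ by $\epsilon$. The variant is available as long as $D_{-l}<2$.

Use round trips to raise $r$ unused pairs to $l+1$ and to lower $r$ other unused pairs to $-l-1$. These pairs become two new batteries with zero debt. Then use the variant to raise agents 3 and 4 to $l+1$, which makes $D_{-l}=2$. The resulting state has the form $\Sigma_{l+1}$. The bound on $n$ supplies enough pairs to reach $\Sigma_k$. ∎

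*Proof of Theorem 2:* Let $k=\lfloor(n-4-2r)/(4r)\rfloor\ge n/(4r)-2$. By (3), $v(t)$ ranges over a finite set. By Lemmas 4 and 5, there is $\ell$ such that every state in this set can be taken to a state with $v_3=k$ in at most $\ell$ moves.

Suppose $S(t-1)=0$. The state $v(t)$ is determined by the history up to time $t-1$. The walk can follow any prescribed sequence of high and low roundings within $\{0,-1\}$, with probability $1/3$ per step. Hence the required moves occur with conditional probability at least
$$\big(p(1-p)^{|\mathcal E|-1}/3\big)^{\ell}>0 .$$
The walk returns to $0$ infinitely often. Apply the conditional Borel–Cantelli lemma to returns that are more than $\ell$ steps apart. It follows that, almost surely, $y_3(t)=v_3(t)=k$ infinitely often. Since $\bar x=-\Delta/(2n)<0$, we have $e(t)\ge k$ at those times. ∎

### 4.4 Proof of Theorem 3

We use the classical fact that two unit quantizers offset by $1/2$ act together as a quantizer of step $1/2$. Their mean error then varies by only about $\pm1/4$, and a rounding error of $\pm\Delta/2$ dominates it. This lets the data control the sign of the total disturbance. The disturbances are then accumulated over logarithmically many modes, in the spirit of the bounded-error analysis of [2].

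*The network.* Put $\gamma=(2\Delta-1)/3\in(0,1/3]$. Choose positive integers $J,\nu$ such that
$$\kappa^*=\frac{2J\Delta}{2\nu+1}\in(1-\gamma,1).$$
Then $J\Delta-\nu\kappa^*=\kappa^*/2$. By continuity, there is a rational $\kappa\in(1-\gamma,1)$ for which $\eta=J\Delta-\nu\kappa$ satisfies
$$\eta,\ \kappa-\eta\in\Big(\frac{1-\gamma}2,\ \frac12\Big).\tag{8}$$
Since $\frac32(1-\gamma)\ge1$, the only points of $J\Delta+\kappa\mathbb Z$ in $(-1,1)$ are $\eta$ and $\eta-\kappa$. Set $K=J+1$. This fixes $Y$ in (3), independently of the weights.

Write $n=2^{h+1}$, and group the agents into pairs indexed by $a=0,\dots,2^h-1$. Let $P_k$ be the matrix that averages over consecutive blocks of $2^k$ pair indices. Let $1-\kappa>\lambda_1>\dots>\lambda_h>\lambda_{h+1}=0$ be rational numbers, to be chosen below, and put
$$\Lambda=\sum_{k=1}^h\lambda_k(P_{k-1}-P_k)=\sum_{k=1}^h(\lambda_k-\lambda_{k+1})(I-P_k).$$
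This matrix has zero row sums, negative off-diagonal entries, and a constant diagonal entry $\lambda\le\lambda_1$.

Give weight $(\kappa-\lambda)/2$ to the link inside each pair. Give weight $-\Lambda_{ab}/2$ to each of the four links between distinct pairs $a$ and $b$. The link weights at any agent sum to $(\kappa+\lambda)/2<1/2$, so Assumption 1 holds.

In every pair, the first agent will have belief $b_i=(J+\frac12)\Delta$ and the second will have belief $b_i=\Delta/2$. The mean belief of each pair is thus $\bar x$. All samples will lie within $\Delta/2$ of the corresponding belief, so (6) holds at all times.

*The dynamics of a pair.* Consider a time interval on which both members of each pair $a$ have $\tilde z_i=b_i+s_a(t)\Delta/2$, with a common sign $s_a(t)=\pm1$. Let $i,i'$ be the first and second members of a pair, and put $D=y_i-y_{i'}$. The choice of weights gives
$$(Lq)_i-(Lq)_{i'}=\kappa(q_i-q_{i'}).$$
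By (2), throughout the interval,
$$D\in J\Delta+\kappa\mathbb Z,\qquad D(t+1)=D(t)-\kappa\big(q_i(t)-q_{i'}(t)\big).$$

If $D\ge1$, then $1\le q_i-q_{i'}<D+1$, so $-1<D(t+1)\le D(t)-\kappa$. If $0\le D<1$, then $q_i-q_{i'}\in\{0,1\}$, so $|D(t+1)|<1$. Negative values of $D$ are symmetric. After the first $\ell_0=\lceil2Y/\kappa\rceil$ steps of the interval, therefore, $D\in\{\eta,\eta-\kappa\}$.

By (8), the fractional parts of $y_i$ and $y_{i'}$ then differ by at least $(1-\gamma)/2$. Their mean is thus $\frac12+\zeta_a$, with $|\zeta_a|\le(1+\gamma)/4$. Let $\hat v_a$ be the mean of $v$ over pair $a$. Averaging (2) gives
$$\hat v(t+1)=(I-\Lambda)\hat v(t)-\Lambda u(t),\qquad u_a=s_a\Delta/2-\zeta_a ,$$
where
$$\gamma/2\le s_au_a\le1.\tag{9}$$

*A schedule that produces a large error.* Let $g_k=((P_{k-1}-P_k)\hat v)_0$. Then $|g_k|\le Y$ and $\hat v_0=\sum_{k=1}^hg_k$. The matrices $P_{k-1}-P_k$ are mutually orthogonal projections, so
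$$g_k(t+1)=(1-\lambda_k)g_k(t)+\lambda_kf_k(t),\qquad f_k=2^{-k}\Big(\sum_{2^{k-1}\le a<2^k}u_a-\sum_{a<2^{k-1}}u_a\Big).$$
In *pattern* $k$, let $s_a=-1$ for $a<2^{k-1}$ and $s_a=+1$ otherwise. By (9), $|f_k|\le1$ in every pattern, and $f_k\ge\gamma/2$ in pattern $k$.

Choose $\lambda_1,\ell_1,\lambda_2,\ell_2,\dots,\lambda_h,\ell_h$, in this order, so that
$$\lambda_k(Y+1)(\ell_1+\dots+\ell_{k-1})\le\frac\gamma{12},\qquad(1-\lambda_k)^{\ell_k}(Y+1)\le\frac\gamma6 .$$
The *schedule* applies pattern $h$ for $\ell_0+\ell_h$ steps. It then applies patterns $h-1,\dots,1$ for $\ell_{h-1},\dots,\ell_1$ steps, respectively.

When pattern $k$ ends, $g_k\ge\gamma/2-\gamma/6$. During the rest of the schedule, $g_k$ changes by at most $\gamma/12$. Hence $\hat v_0\ge h\gamma/4$ at the end. Whatever happened before the schedule, its completion gives
$$e(t)\ge\frac{h\gamma}4-\frac\Delta2\ge A_n.\tag{10}$$

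It remains to make the samples follow the schedule. Let $l(a)$ be the number of binary digits of $a$, with $l(0)=0$. In pattern $k$, we have $s_a=+1$ exactly when $l(a)\ge k$.

*Proof of 1).* Let $(\alpha_t,\beta_t)$ be i.i.d. and uniform on $\{(0,0),(\pm1,0),(0,\pm1)\}$. For an agent $i$ in pair $a$, set
$$x_i(t)=b_i+\frac{\Delta}{2h}\big(\alpha_t+l(a)\beta_t\big).$$
By (6), pattern $k$ holds whenever the planar walk $\sum_{\tau\le t}(\alpha_\tau,\beta_\tau)$ is at $(-k,1)$. This walk visits $(-h,1)$ infinitely often. From there it follows the schedule, through $(-h,1),\dots,(-1,1)$, with a fixed positive probability. The conditional Borel–Cantelli lemma shows that (10) holds infinitely often, almost surely.

*Proof of 2).* We may assume that $T$ exceeds the length of the schedule. Place the schedule so that it starts at time $2T$. Let $t_k\in[2T,3T)$ be the time at which pattern $k$ begins, and put $t_0=3T$. For an agent $i$ in pair $a$, let $\theta_i=1/t_{l(a)}$ and
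$$x_i(t)=b_i+\frac\Delta2\big(\theta_i-B_i(t)\big),$$
where the $B_i(t)$ are independent Bernoulli variables with means $\theta_i$.

Consider the event that $B_i$ has exactly one success in $[1,2T]$ and none in $(2T,3T]$. Its probability is
$$2T\theta_i(1-\theta_i)^{3T-1}\ge\frac23\Big(1-\frac1{2T}\Big)^{3T}\ge\frac1{12}.$$
On this event, for $t\in[2T,3T]$, we have $S_i(t)\ge0$ exactly when $t\ge t_{l(a)}$. With probability at least $12^{-n}$, the event occurs for all agents. The schedule is then followed, and (10) holds at a time in $[2T,3T]$. ∎

### 4.5 Proof of Corollary 1

If $\Delta\le1/2$, then $\Delta<\omega$ for every admissible $W$. Theorem 1 shows that $\Delta$ is safe with $A=5/2$.

Let $\Delta>1/2$. Given $A$, choose $n$ with $A_n>A+1$, and take the distributions of Theorem 3(2). Each has finite support, and its large error occurs within a fixed finite horizon. Since rounding is right-continuous, adding a sufficiently small positive constant to all samples changes no rounded average within that horizon. The shift moves every belief out of $\mathcal B$, changes $\bar x$ by less than $1$, and keeps the samples in $[-K-1,K+1]$.

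For every $T$, we thus obtain independent data, with beliefs outside $\mathcal B$, for which $\mathbb P(\sup_{t\ge T}e(t)>A)\ge12^{-n}$ on the same static network. ∎

## 5 Conclusion

For the quantized algorithm of [1] with $\Delta\le1$, a network-independent error bound holds uniformly over the data exactly when the rounding step of the division is at most half that of the messages. Above this threshold, one noisy agent can cause errors of order $n$ under random link failures.

Several finer questions are not settled here. The constant $2+\Delta$ has not been optimized, and the simulations in [1] suggest a value near $1$ for small $\Delta$. For static graphs with $\Delta>1/2$, our bounds on the worst case range from order $\log n$ to $n$. Finally, the almost sure statement in Theorem 3 uses correlated agents. We do not know whether static networks, each with one fixed distribution and independent agents, can have arbitrarily large $\limsup e(t)$.
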